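# On the limits of linear convergence of inexact Newton methods

Claude

*Autonomous unpublished manuscript*

## Abstract

An inexact Newton method can converge quadratically in the Newton iterations and approximately linearly in the total number $N$ of linear iterations. This paper examines when the word "approximately" can be dropped. Let the Jacobian be Lipschitz continuous, and self-adjoint at the solution with spectrum in $[a,b]\subset(0,\infty)$, and let $\rho$ be the Chebyshev rate of this interval. We construct a problem in Hilbert space on which every Q-quadratically convergent Newton–Krylov iteration has residual at least $cN^\gamma\rho^N$, with $c,\gamma>0$. In a second example, with one additional eigenvalue beyond $2b$ of infinite multiplicity, this loss occurs for all forcing terms bounded away from one. Without such an eigenvalue the loss can be avoided. Started close enough to the solution, Newton–GMRES with slightly enlarged forcing terms converges R-quadratically, with relative residual at most $e^{11}\rho^N$. The reason is that the factor 2 in the Chebyshev bound does not accumulate over restart cycles of geometrically growing length.

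## 1 Introduction

For large non-linear systems, the work in a Newton method is often dominated by an iterative linear solver. It is then natural to measure convergence against the total number $N_i$ of linear iterations spent in the first $i$ Newton steps.

Idema, Lahaye and Vuik [10] studied this measure. They assume that each linear iteration reduces the linear residual by a fixed factor $\rho$. For forcing terms that are not too small, they bound the relative error by $(1+\alpha)^i\rho^{N_i}$ with small $\alpha>0$. They conclude that quadratic convergence in $i$ can coexist with approximately linear convergence in $N_i$.

Can the bound be improved to $C\rho^{N_i}$, with $C$ independent of $i$? There are two obstacles. Each Newton step adds a linearization error to the residual. Each step also restarts the linear solver, and the sharp bound for $k$ iterations on a positive definite problem is about $2\rho^k$, not $\rho^k$. We show that, in the worst case, the first obstacle is fatal for Q-quadratic convergence and the second is fatal in the presence of a distant outlying eigenvalue. For the Chebyshev rate of an interval containing the whole spectrum, both can be overcome locally while keeping R-quadratic convergence.

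Section 2 describes the method and earlier work, and analyzes restarting for a linear problem. Section 3 proves the two lower bounds and then the upper bound. Section 4 discusses consequences for the forcing terms and the linear solver, and Section 5 concludes.

## 2 Inexact Newton Method

Consider $F(\mathbf x)=\mathbf 0$ in a real Hilbert space $H$, for example $\mathbb R^n$. Let $J$ be the Jacobian, and write $F_i=F(\mathbf x_i)$ and $J_i=J(\mathbf x_i)$. Arithmetic is exact, logarithms are natural, and $H$ is complexified where needed.

**Algorithm 1** Newton–Krylov Method

Given $\mathbf x_0$, repeat for $i=0,1,\dots$ while $F_i\ne\mathbf 0$:

1. Choose a forcing term $\eta_i<1$.
2. Find $K_i\ge1$ and $\mathbf s_i\in\operatorname{span}\{F_i,J_iF_i,\dots,J_i^{K_i-1}F_i\}$ such that $\mathbf r_i=F_i+J_i\mathbf s_i$ satisfies $\|\mathbf r_i\|\le\eta_i\|F_i\|$.
3. Set $\mathbf x_{i+1}=\mathbf x_i+\mathbf s_i$.

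Let $\Pi_K$ be the set of real polynomials $p$ of degree at most $K$ with $p(0)=1$. Then $\mathbf s_i=-\pi_i(J_i)F_i$ and $\mathbf r_i=p_i(J_i)F_i$, where $p_i(\lambda)=1-\lambda\pi_i(\lambda)\in\Pi_{K_i}$. In *Newton–GMRES*, $p_i$ minimizes $\|\mathbf r_i\|$ [13], and $K_i$ is the first iteration count that passes the test.

Fix $0<a<b$ and define

$$\rho=e^{-\beta}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad N_i=\sum_{j<i}K_j,\qquad d_i=\log\frac1{\|F_i\|},\qquad Z_i=\frac{\|F_i\|}{\rho^{N_i}\|F_0\|}.$$

The scaled Chebyshev polynomial $P_K\in\Pi_K$ has maximum modulus $2\rho^K/(1+\rho^{2K})$ on $[a,b]$. The question is whether the loss factor $Z_i$ stays bounded. In terms of work,

$$\beta N_i=d_i-d_0+\log Z_i. \tag{1}$$

Convergence is *Q-quadratic* if $F_i\to\mathbf 0$ and $\|F_{i+1}\|\le M\|F_i\|^2$ for some $M$. It is *R-quadratic* if $d_i\ge c2^i$ for some $c>0$ and all large $i$.

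Forcing terms $\eta_i=O(\|F_i\|)$ give local Q-quadratic convergence [5], and practical rules are developed in [6]. Sherman [14] related the convergence order to the growth of $K_i$ for stationary inner iterations. Restarted Krylov methods with a fixed cycle length have a detailed theory [4, 7, 8, 16]. For growing cycle lengths, the best general bound on $Z_i$ known to us is the product of the single-cycle bounds, $Z_i\le2^i$, even for linear problems.

### 2.1 Restarting

We first remove the non-linearity, so that Newton–GMRES becomes restarted GMRES. The main tool is a geometric mean of the residual polynomial, as in Szegő's theory [15]. Let

$$\chi(z)=\frac{a+b}2-\frac{b-a}2\cos z.$$

Then $\chi^{-1}([a,b])=\mathbb R$ and $\chi(\mathrm i\beta)=0$. Let $\omega$ be the image under $\chi$ of the probability measure $\frac{1-\rho^2}{2\pi|e^{\mathrm ix}-\rho|^2}\,dx$ on $[-\pi,\pi]$, and put

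$$\mathcal M(q)=\exp\int\log|q|\,d\omega .$$

**Lemma 2.1.** *(i) Let $q\neq0$ be a complex polynomial of degree at most $N$. There is a polynomial $h$ of degree at most $2N$, without zeros in the open unit disc, such that $|h(e^{\mathrm ix})|=|q(\chi(x))|$ for real $x$, and $|h(\rho)|=\mathcal M(q)$.*

*(ii) Write $\mathcal M(1-\lambda/\zeta)=\rho\,\mu(\zeta)$. Then $\mu$ is continuous for $\zeta\ne0$, including at $\infty$. It equals $1$ on $[a,b]$ and exceeds $1$ elsewhere. Near $[a,b]$, $\mu(\zeta)=1+O(\operatorname{dist}(\zeta,[a,b])^{1/2})$.*

*Proof.* It suffices to treat $q=\lambda-\zeta$. Write $\zeta=\frac{a+b}2-\frac{b-a}4(u+u^{-1})$ with $0<|u|\le1$. For $w=e^{\mathrm iz}$,

$$\chi(z)-\zeta=\frac{b-a}{4uw}(w-u)(1-uw).$$

By the Poisson formula, $h(w)=\frac{b-a}{4|u|}(1-\bar uw)(1-uw)$ satisfies (i). Setting $w=\rho$ in the display gives $|\zeta|$, and hence

$$\mu(\zeta)^2=\frac{|1-\bar u\rho|^2}{|\rho-u|^2}=1+\frac{(1-\rho^2)(1-|u|^2)}{|\rho-u|^2}.$$

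Finally, $|u|=1$ exactly for $\zeta\in[a,b]$, and $1-|u|=O(\operatorname{dist}(\zeta,[a,b])^{1/2})$. □

Count the missing roots of $p\in\Pi_K$ as lying at $\infty$. Jensen's inequality then gives

$$\|p\|_{L^2(\omega)}\ge\mathcal M(p)=\rho^K\prod_{\text{roots }\zeta}\mu(\zeta)\ge\rho^K. \tag{2}$$

If all $K$ roots lie in $[a,b]$, then $\mathcal M(p)=\rho^K$. Measured by $\mathcal M$, a restart therefore loses nothing. The next lemma converts this into a bound on the norm.

Its role resembles that of the Beurling–Malliavin multiplier theorem [2]. Asymptotics for a fixed weight do not suffice, because $K$ may be smaller than the degree of the weight. The alternation argument and the function $G$ in the proof are standard tools for residual polynomials; see [3].

**Lemma 2.2.** *Let $q\ne0$ be a complex polynomial of degree at most $N$ with $\mathcal M(q)\le\rho^N$. Let $0<W\le1$, $K\ge1$ and $t\ge(N+K)/K$, and put*

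$$\Lambda=1+\sqrt2,\qquad \sigma=\frac{t\Lambda}{1+t\Lambda}.$$

*Then some $R\in\Pi_K$ satisfies*

$$|R|\min(|q|,W)\le\rho^{N+K}\bigl(2\Lambda W\rho^{-N}\bigr)^{\sigma}\quad\text{on }[a,b]. \tag{3}$$

*Proof.* Write $z=x+\mathrm iy$. We use the following minimum principle [12, Thm. 3.6.9]. On a plane domain whose complement contains a segment, a harmonic function is non-negative if it is bounded below and has non-negative lower limit at every finite boundary point.

*Step 1: alternation.* Put $\tilde q=\min(|q|,W)$. Let $R\in\Pi_K$ minimize $\max_{[a,b]}\tilde q|R|$, with minimum $m$. Then $0<m\le W\le1$.

The function $\tilde qR$ takes the values $\pm m$ alternately at points $\lambda_0<\dots<\lambda_K$. Otherwise some polynomial $S$ of degree less than $K$ would have the sign of $R$ at all extremal points, and subtracting a small multiple of $\lambda S$ would improve $R$. Thus $R$ has $K$ zeros in $(\lambda_0,\lambda_K)$, and $R(\lambda_l)=(-1)^lm/\tilde q(\lambda_l)$.

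Let $\ell_l$ be the Lagrange basis for these points, and let $T=\sum_l(-1)^l\ell_l$. Since $\ell_l(0)$ has sign $(-1)^l$, the identity $R(0)=1$ gives

$$1\le T(0)\le W/m. \tag{4}$$

The set $X=\chi^{-1}\{\lambda_0,\dots,\lambda_K\}\subset\mathbb R$ is discrete, symmetric and $2\pi$-periodic. Call the components of $\mathbb R\setminus X$ *gaps*. Over each gap draw the upper semicircle that has the gap as diameter.

*Step 2: the product $qR$ on the semicircles.* With $h$ from Lemma 2.1, let

$$f(z)=e^{-\mathrm iNz}h(e^{\mathrm iz})R(\chi(z)).$$

Then $|f|\ge m$ on $X$. Let $z$ lie on the semicircle over $(x_1,x_2)$, with $x=\alpha x_1+(1-\alpha)x_2$. Then $y^2=\alpha(1-\alpha)(x_2-x_1)^2$. For $\operatorname{Im}\zeta\le0$ it follows that

$$|z-\zeta|^2\ge\alpha|x_1-\zeta|^2+(1-\alpha)|x_2-\zeta|^2\ge|x_1-\zeta|^{2\alpha}|x_2-\zeta|^{2(1-\alpha)}.$$

Up to a constant, $f$ is a product of factors $\sin\frac{z-\zeta}2$ with $\operatorname{Im}\zeta\le0$, and factors $e^{-\mathrm iz/2}$. The product formula for the sine, together with $|e^{-\mathrm iz/2}|\ge1$, yields

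$$|f(z)|\ge|f(x_1)|^\alpha|f(x_2)|^{1-\alpha}\ge m\quad\text{on every semicircle.} \tag{5}$$

*Step 3: the polynomial $T$ on the semicircles.* Define

$$G(z)=\int_{-1}^1\log\bigl|2\bigl(T(\chi(z))-v\bigr)\bigr|\,\frac{dv}{\pi\sqrt{1-v^2}}.$$

This equals $\log|T+\sqrt{T^2-1}|$ evaluated at $\chi(z)$, with the branch of modulus at least one. So $G$ is continuous, non-negative and subharmonic, and $G-K|y|$ is bounded.

For $|v|<1$, the polynomial $T-v$ has one simple zero in each $(\lambda_{l-1},\lambda_l)$ and no others. Hence $G$ is harmonic off $\mathbb R$, and its Riesz measure $\nu=\Delta G/2\pi$ has mass at most one in each gap. A gap containing $0$ has mass zero, since $\chi$ maps it into $[a,\lambda_0)$. By the minimum principle, $D=G-K|y|\ge0$.

Consider one gap, translated to $(-r,r)$. Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge r\}$, with Green function $g_\Omega$. The function

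$$G(z)+\int_{(-r,r)}g_\Omega(z,v)\,d\nu(v)-K\operatorname{Re}\sqrt{r^2-z^2} \tag{6}$$

is harmonic in $\Omega$. It is bounded below, because $G\ge K|y|$ and $(\operatorname{Re}\sqrt{r^2-z^2})^2\le r^2+y^2$. Its last term vanishes on $\partial\Omega$. Therefore (6) is non-negative.

On the semicircle, $(\operatorname{Re}\sqrt{r^2-z^2})^2=ry+y^2\ge2y^2$. The map $\varphi(z)=\sqrt{(r+z)/(r-z)}$ takes $\Omega$ to the right half-plane, the gap to the positive axis, and the semicircle to the ray of argument $\pi/4$. On the semicircle we thus have

$$g_\Omega(z,v)=\log\left|\frac{\varphi(z)+\varphi(v)}{\varphi(z)-\varphi(v)}\right|\le\frac12\log\frac{2+\sqrt2}{2-\sqrt2}=\log\Lambda .$$

It follows that $G\ge\sqrt2Ky-\log\Lambda$ there. Since $\sqrt2-1=1/\Lambda$,

$$(N+K)y\le t\Lambda\bigl(D(z)+\log\Lambda\bigr)\quad\text{on every semicircle.} \tag{7}$$

*Step 4: evaluation at $\mathrm i\beta$.* We claim that

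$$\log m\le-(N+K)\beta+t\Lambda\bigl(D(\mathrm i\beta)+\log\Lambda\bigr). \tag{8}$$

In the region above the semicircles, the function

$$\log|f|-(N+K)y+t\Lambda(D+\log\Lambda)$$

is harmonic and continuous up to the boundary. It is bounded, since it is periodic, $h(0)\ne0$ and $\deg R=K$. By (5) and (7) it is at least $\log m$ on the boundary, and hence throughout. If $\mathrm i\beta$ lies in the closure of this region, then (8) follows from $|f(\mathrm i\beta)|=\rho^{-N}\mathcal M(q)\le1$.

Otherwise $0$ lies in a gap $(-r,r)$ with $r>\beta$. This gap has no mass, so (6) gives $G(\mathrm i\beta)\ge\sqrt2K\beta$. The right side of (8) is then positive, and (8) holds because $m\le1$.

Put $Y=m\rho^{-N-K}$ and $Z=W\rho^{-N}$. By (4), $D(\mathrm i\beta)\le\log(2T(0))-K\beta\le\log(2Z/Y)$. So (8) gives $Y\le(2\Lambda Z/Y)^{t\Lambda}$, which is (3). □

We will use the inequalities

$$\sqrt2\,(2\Lambda e^{5t})^\sigma\le e^{5t}\quad(t\ge1),\qquad \tfrac32\,(2\Lambda e^{5t})^\sigma\le e^{5t}\quad(t\ge2). \tag{9}$$

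To check them, note that $B(2\Lambda e^{5t})^\sigma\le e^{5t}$ means $(1+t\Lambda)\log B+t\Lambda\log(2\Lambda)\le5t$. The left side is below $4.64t+0.35$ for $B=\sqrt2$, and below $4.79t+0.41$ for $B=3/2$.

**Theorem 2.1.** *Let $F(\mathbf x)=A(\mathbf x-\mathbf x^*)$, where $A$ is self-adjoint with spectrum in $[a,b]$. Apply GMRES in cycles of lengths $K_0,K_1,\dots$, and let $t\ge1$ satisfy $N_{j+1}\le tK_j$ for all $j<i$. Then*

$$\|F_i\|\le e^{5t}\rho^{N_i}\|F_0\|.$$

*Proof.* Assume $F_i\ne\mathbf 0$ and let $j<i$. The polynomial $p_j$ is orthogonal to all polynomials of degree less than $K_j$, with respect to $\lambda$ times the spectral measure of $F_j$. It therefore has $K_j$ zeros in $[a,b]$.

Hence $q=p_0\cdots p_{j-1}$ satisfies $\mathcal M(q)=\rho^{N_j}$ and $F_j=q(A)F_0$. Apply Lemma 2.2 with $N=N_j$, $K=K_j$ and $W=\|F_j\|/\|F_0\|$, and let $m$ be the right side of (3). Then $|Rq|^2\le m^2(1+|q|^2/W^2)$, so

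$$\|F_{j+1}\|\le\|R(A)F_j\|\le\sqrt2\,m\|F_0\|.$$

That is,

$$Z_{j+1}\le\sqrt2\,(2\Lambda Z_j)^\sigma. \tag{10}$$

Since $Z_0=1$, induction with (9) completes the proof. □

Because $\sigma<1$, relation (10) says that a long cycle recovers part of any large loss left by earlier cycles. For the lengths $K,2K,4K,\dots$ the total loss is at most $e^{10}$, however many restarts are made.

Exponential dependence on $t$ is necessary, as the classical worst-case vector [9] shows. Let $A$ be diagonal, with the $K+1$ extremal points of $P_K$ as eigenvalues. Let $F_0$ have squared components $|\ell_l(0)|$, where $\ell_l$ is the Lagrange basis for these points. Then $P_K$ is the GMRES polynomial, and it only scales $F_0$ and changes signs. After $t$ cycles of length $K$ the loss is $(2/(1+\rho^{2K}))^t$, which tends to $2^t$ as $K\to\infty$.

## 3 Convergence Theory

From now on we assume that:

- $F(\mathbf x^*)=\mathbf 0$,
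- $J$ exists and is $L$-Lipschitz in a ball around $\mathbf x^*$,
- $A=J(\mathbf x^*)$ is self-adjoint and positive definite.

The Jacobian need not be self-adjoint at other points.

Both lower bounds use one construction. As is common in oracle complexity [1, 11], parts of the solution stay hidden until the iteration has made enough progress.

Let $H=\bigoplus_{k\ge0}H_k$ and $A=\bigoplus_k A_k$, with unit vectors $\mathbf v_k\in H_k$. In an *interval block*, $H_k=L^2(\omega)$, $A_k$ is multiplication by $\lambda$, and $\mathbf v_k=1$. In an *outlier block*, $H_k=\mathbb R$, $A_k=\lambda_*$ for a fixed $\lambda_*>2b$, and $\mathbf v_k=1$. Block $0$ is always an interval block.

Choose $\xi,\tau\in(0,1)$ and $L_0>0$, and put $\tau_k=\tau\xi^k$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1/\xi,\infty)$. Define

$$\mathbf x^*=A^{-1}\Bigl(\tau\mathbf v_0+L_0\sum_{k\ge1}\tau_k^2\mathbf v_k\Bigr),\qquad e(\mathbf x)=\|A(\mathbf x-\mathbf x^*)\|,$$

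$$F(\mathbf x)=A(\mathbf x-\mathbf x^*)+L_0\sum_{k\ge1}\tau_k^2\,\psi\bigl(e(\mathbf x)/\tau_k\bigr)\mathbf v_k,\qquad\mathbf x_0=\mathbf 0. \tag{11}$$

The non-linear part of (11) has norm $O(L_0e(\mathbf x)^2)$. Its $k$th term varies only where $\tau_k\le e(\mathbf x)\le\tau_{k-1}$, and there its first two derivatives are $O(L_0\tau_k)$ and $O(L_0)$. These constants do not depend on $k$ or $\tau$. Thus $J(\mathbf x^*)=A$, and we can fix $L_0$, independently of $\tau$, so that $J$ is $L$-Lipschitz on all of $H$. Moreover, uniformly in $\mathbf x$,

$$\|J(\mathbf x)-A\|=O(\tau),\qquad\|F(\mathbf x)\|=(1+O(\tau))\,e(\mathbf x). \tag{12}$$

Take $\tau$ so small that $e(\mathbf x)/2\le\|F(\mathbf x)\|\le2e(\mathbf x)$ and $\tau\le e(\mathbf 0)\le\tau/\xi$. Then $F_0=-\tau\mathbf v_0$.

Block $0$ is linear, so in any run of Algorithm 1 the component of $F_i$ in that block is $-\tau p_0\cdots p_{i-1}$. By (2),

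$$Z_i\ge\rho^{-N_i}\mathcal M(p_0\cdots p_{i-1})\ge1. \tag{13}$$

In particular $e_i=e(\mathbf x_i)>0$. Call an index $l$ a *drop* if $e_j\ge e_l$ for all $j\le l$, and $e_j\le\xi^2e_l$ for all $j>l$.

**Lemma 3.1.** *To each drop $l$ corresponds a block $k\ge1$, different for different drops, in which the component of $F_i$ is*

$$-a_l\,(p_{l+1}\cdots p_{i-1})(A_k)\mathbf v_k\quad\text{for all }i>l,\qquad\text{where }a_l\ge\tfrac14L_0\xi^4\|F_l\|^2 .$$

*Proof.* Let $k\ge1$ be minimal with $\tau_{k-1}\le e_l$. Then $e_l\le\tau_{k-1}/\xi$; for $k=1$ this follows from $e_l\le e_0$. Hence $\tau_k\ge\xi^2e_l$, and $a_l=L_0\tau_k^2$ has the required size. Also $e_j\ge\tau_{k-1}$ for $j\le l$, and $e_j\le\tau_k$ for $j>l$. So $k$ determines $l$.

Denote components in block $k$ by a superscript. By (11),

$$F_j^{(k)}=A_k\mathbf x_j^{(k)}\quad(j\le l),\qquad F_j^{(k)}=A_k\mathbf x_j^{(k)}-a_l\mathbf v_k\quad(j>l).$$

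At every iterate $\psi'(e_j/\tau_k)=0$, so $(J_j\mathbf u)^{(k)}=A_k\mathbf u^{(k)}$ for all $\mathbf u$. Therefore $\mathbf s_j^{(k)}=-\pi_j(A_k)F_j^{(k)}$. It follows that $\mathbf x_j^{(k)}=\mathbf 0$ for $j\le l+1$, and that $F_{l+1}^{(k)}=-a_l\mathbf v_k$. From then on, $F_{j+1}^{(k)}=p_j(A_k)F_j^{(k)}$. □

### 3.1 When the Convergence is Q-Quadratic

**Theorem 3.1.** *Let $L>0$. For every sufficiently small $\tau>0$ there is a problem in Hilbert space, satisfying the assumptions above with $\operatorname{spec}A=[a,b]$ and $\|F_0\|=\tau$, that has the following property. Every run of Algorithm 1 from $\mathbf x_0$ that converges Q-quadratically with constant $M$ satisfies*

$$\|F_i\|\ge c\,N_i^\gamma\rho^{N_i}\|F_0\|\quad\text{for all }i. \tag{14}$$

*Here $\gamma>0$ depends only on $a,b,L,M$, while $c>0$ may depend on the run.*

*Proof.* Use (11) with $\xi=1/2$ and only interval blocks. Since $e_i>0$ and $e_{i+1}/e_i\to0$, all indices from some $l_0$ onward are drops. For these indices,

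$$\|F_{l+1}\|\ge a_l\ge\frac{L_0}{64}\|F_l\|^2\ge\delta\|F_{l+1}\|,\qquad\delta=\frac{L_0}{64M}. \tag{15}$$

The blocks are orthogonal, so Lemma 3.1 and (2) give

$$\|F_i\|^2\ge\delta^2\sum_{j=l_0+1}^{i}\|F_j\|^2\rho^{2(N_i-N_j)}.$$

With $S_i=\sum_{j=l_0+1}^iZ_j^2$, this reads $Z_i^2\ge\delta^2S_i$. Hence $S_i\ge(1+\delta^2)S_{i-1}$, and

$$Z_i\ge c\,2^{\gamma i},\qquad\gamma=\tfrac12\log_2(1+\delta^2).$$

By (15) we also have $d_{l+1}\le2d_l+O(1)$, so $d_i=O(2^i)$. Thus $Z_i\ge c\,d_i^\gamma$ for large $i$.

If $d_i\ge\beta N_i/2$, this gives (14). Otherwise (1) gives $Z_i\ge e^{\beta N_i/2}$, which also implies (14). By (13), decreasing $c$ covers the finitely many remaining indices. □

Under Q-quadratic convergence, every step thus introduces a new component that is at least a fixed fraction of the residual. Earlier linear iterations have done nothing to reduce that component, whichever polynomials the solver uses.

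### 3.2 When the Jacobian Has an Outlying Eigenvalue

Let $\operatorname{spec}A=[a,b]\cup\{\lambda_*\}$ with $\lambda_*>2b$. The polynomial $(1-\lambda/\lambda_*)P_{k-1}$ shows that $k$ GMRES iterations for $A$ leave a relative residual of at most $2\rho^{k-1}$. The linear solver therefore still converges linearly at the rate $\rho$.

**Theorem 3.2.** *Let $\lambda_*>2b$, $L>0$ and $0<\bar\eta<1$. For every sufficiently small $\tau>0$ there is a problem in Hilbert space, satisfying the assumptions above with $\operatorname{spec}A=[a,b]\cup\{\lambda_*\}$ and $\|F_0\|=\tau$, on which every run of Algorithm 1 from $\mathbf x_0$ with $\eta_i\le\bar\eta$ satisfies (14). The eigenvalue $\lambda_*$ has infinite multiplicity. The exponent $\gamma>0$ depends only on $a,b,\lambda_*$, and $c>0$ is independent of the run.*

*Proof.* Use (11) with $\xi^2=(1+\bar\eta)/2$ and outlier blocks for all $k\ge1$. By (12), $\|\mathbf s_i\|=O(\|F_i\|)$ and $\|F_{i+1}\|\le(\bar\eta+O(\tau))\|F_i\|$. For small $\tau$ this gives $e_{i+1}\le\xi^2e_i$, so every index is a drop.

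Call step $j$ *costly* if $p_j$ has a root with real part greater than $\lambda_*/2$. Since $\lambda_*/2>b$, Lemma 2.1 gives

$$\mu_*=\inf\{\mu(\zeta):\operatorname{Re}\zeta\ge\lambda_*/2\}>1.$$

If $n$ of the steps $0,\dots,i-1$ are costly, then (2) and (13) give $Z_i\ge\mu_*^n$.

In any other step, each root satisfies $|\zeta-\lambda_*|\ge|\zeta|$, so $|p_j(\lambda_*)|\ge1$. Suppose that $l<l'$ and that no step strictly between them is costly. Then Lemma 3.1 gives $\|F_{l'}\|\ge\frac14L_0\xi^4\|F_l\|^2$. Hence, for a fixed $C\ge0$,

$$d_{l'}+C\le2(d_l+C).$$

Apply this between consecutive members of the set consisting of $0$, $i$ and the costly indices below $i$. This gives $d_i\le2^{n+1}(d_0+C)$.

Consequently $Z_i\ge c\,d_i^\gamma$ with $\gamma=\log_2\mu_*$. Inequality (14) follows as in Theorem 3.1. □

The outlier has to be dealt with again each time the number of correct digits doubles, and each time a fixed factor is lost on the interval.

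### 3.3 When the Forcing Terms are Slightly Larger

Let $\operatorname{spec}A\subset[a,b]$, and let $U_\delta$ be the closed complex $\delta$-neighborhood of $[a,b]$. To transfer Theorem 2.1 to non-linear problems, we need two perturbation estimates.

**Lemma 3.2.** *Let $B=A+E$ with $\|E\|\le a/2$. The following hold with positive constants that depend only on $a$ and $b$.*

*(i) If $g$ is analytic near $U_\delta$ and $2\|E\|\le\delta\le1$, then*

$$\|g(B)-g(A)\|\le C\delta^{-2}\|E\|\max_{U_\delta}|g|.$$

*If $g$ is a polynomial of degree at most $K$ and $2\|E\|\le K^{-2}$, then*

$$\|g(B)-g(A)\|\le CK^4\|E\|\max_{[a,b]}|g|.$$

*(ii) Suppose that GMRES for $B$, with initial residual $\mathbf f\neq\mathbf 0$, first reaches a relative residual at most $\eta\in(0,1)$ at iteration $K$. Then its polynomial $p$ has degree $K$. With $\delta(z)=\min(1,\operatorname{dist}(z,[a,b]))$,*

$$|p(z)|\ge c\,\eta\,\delta(z)\quad\text{whenever }\delta(z)\ge C\|E\|.$$

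*Proof.* (i) Use the Cauchy integral over $\partial U_\delta$, where the two resolvents differ by at most $2\|E\|/\delta^2$. For a polynomial take $\delta=K^{-2}$. Bernstein's inequality $|g(\zeta)|\le|u|^{-K}\max_{[a,b]}|g|$, with $u$ as in Lemma 2.1, then gives $\max_{U_\delta}|g|\le C\max_{[a,b]}|g|$.

(ii) If the degree were smaller, an earlier iteration would have passed the test. For the estimate we may assume $|p(z)|\le1/2$, so $z\ne0$. Put

$$S(\lambda)=\frac{p(\lambda)-p(z)}{\lambda-z},\qquad\mathbf u=S(B)\mathbf f.$$

Taking real parts of the coefficients of $S/S(0)$ gives a member of $\Pi_{K-1}$. Since iteration $K-1$ failed the test,

$$\|\mathbf u\|\ge|S(0)|\,\eta\|\mathbf f\|\ge\frac{\eta\|\mathbf f\|}{2|z|}.$$

We have $(B-z)\mathbf u=p(B)\mathbf f-p(z)\mathbf f$, and the GMRES residual $p(B)\mathbf f$ is orthogonal to $B\mathbf u$. Taking the inner product with $B\mathbf u$ gives

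$$\|B\mathbf u\|^2(1-zv)=-p(z)\langle\mathbf f,B\mathbf u\rangle,\qquad v=\frac{\langle\mathbf u,B\mathbf u\rangle}{\|B\mathbf u\|^2}.$$

Since $\|B\mathbf u\|\ge a\|\mathbf u\|/2$, we obtain $|p(z)|\ge\frac a4\eta\,|z^{-1}-v|$.

The number $v$ is a Rayleigh quotient of $B^{-1}$, so it lies within $2\|E\|/a^2$ of $[1/b,1/a]$. The distance from $z^{-1}$ to that interval is at least $\delta(z)/(b(b+1))$. The estimate follows. □

**Theorem 3.3.** *Let $\operatorname{spec}A\subset[a,b]$ and $0<\theta<1$. There is an $\varepsilon>0$, depending only on $a,b,L,\theta$ and the radius of the ball, such that the following holds. If $\|\mathbf x_0-\mathbf x^*\|<\varepsilon$ and*

$$\|F_i\|\,e^{\sqrt{d_i}}\le\eta_i\le\|F_i\|^\theta, \tag{16}$$

*then Newton–GMRES converges to $\mathbf x^*$, and*

$$\|F_i\|\le e^{5+5/\theta}\rho^{N_i}\|F_0\|\quad\text{for all }i.$$

*Proof.* Constants depend only on the listed quantities. The symbol $o(1)$ denotes a quantity that tends to zero as $d_0\to\infty$, uniformly in $i$.

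*Step 1: local estimates.* Near $\mathbf x^*$, the norms $\|F(\mathbf x)\|$ and $\|\mathbf x-\mathbf x^*\|$ are comparable, and $\|\mathbf s_i\|\le C\|F_i\|$. Hence

$$\|J_i-A\|\le C\|F_i\|,\qquad\|F_{i+1}-\mathbf r_i\|\le C\|F_i\|^2\le Ce^{-\sqrt{d_i}}\eta_i\|F_i\|. \tag{17}$$

For small $\varepsilon$, induction shows that the iterates stay in the ball and that

$$\|F_{i+1}\|\le2\eta_i\|F_i\|,\qquad d_{i+1}\ge(1+\theta/2)d_i,\qquad i+1\le C\log d_i. \tag{18}$$

By Lemma 3.2(i), $\|P_k(J_i)\|\le3\rho^k$ for $k\le2d_i/\beta$. Since $\eta_i\ge e^{-d_i}$, the inner iteration stops, with

$$K_i\le2d_i/\beta,\qquad\eta_i\le3\rho^{K_i-1}. \tag{19}$$

*Step 2: a polynomial representation of $F_i$.* The linearization errors need not be small near the zeros of the $p_j$, so we move these zeros off the real axis. Put

$$y_i=d_i^{-4},\qquad\hat p_i(\lambda)=p_i(\lambda+\mathrm iy_i),\qquad\phi_i=p_i/\hat p_i,\qquad q_i=\hat p_0\cdots\hat p_{i-1}.$$

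By Lemma 3.2(ii) and (17), all $K_i$ roots $\zeta$ of $p_i$ lie in $U_{y_i/4}$, and

$$|\hat p_i|\ge c\,\eta_iy_i,\qquad|\phi_i|\le1\qquad\text{on }U_{y_i/4}. \tag{20}$$

The second inequality holds factor by factor, because $\operatorname{Im}(\lambda-\zeta)\ge-y_i/2$ on this set.

Lemma 2.1(ii) and (19) give $\mathcal M(\hat p_i)\le\rho^{K_i}(1+C\sqrt{y_i})^{K_i}\le\rho^{K_i}e^{C/d_i}$. Write $W_i=\|F_i\|/\|F_0\|$. Then (18) and (20) yield

$$\mathcal M(q_i)\le(1+o(1))\rho^{N_i},\qquad\min_{[a,b]}|q_i|\ge W_i\,e^{-C\log^2d_i}. \tag{21}$$

Since $\hat p_i(J_i)^{-1}\mathbf r_i=\phi_i(J_i)F_i$, we have

$$\begin{aligned}\hat p_i(A)^{-1}F_{i+1}-\phi_i(A)F_i={}&\hat p_i(A)^{-1}(F_{i+1}-\mathbf r_i)\\&+\bigl(\hat p_i(A)^{-1}-\hat p_i(J_i)^{-1}\bigr)\mathbf r_i\\&+\bigl(\phi_i(J_i)-\phi_i(A)\bigr)F_i .\end{aligned}$$

By (17), (20) and Lemma 3.2(i), each term on the right has norm at most

$$Cy_i^{-3}\|F_i\|^2/\eta_i\le Cd_i^{12}e^{-\sqrt{d_i}}\|F_i\|.$$

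Put $\mathbf g_i=q_i(A)^{-1}F_i$. Multiplying the identity by $q_i(A)^{-1}$, and using (21) and $\|\phi_i(A)\|\le1$, gives

$$\|\mathbf g_{i+1}\|\le\|\mathbf g_i\|+e^{C\log^2d_i-\sqrt{d_i}}\|F_0\|.$$

By (18) these increments sum to $o(1)\|F_0\|$. Thus

$$F_i=q_i(A)\mathbf g_i,\qquad\|\mathbf g_i\|\le(1+o(1))\|F_0\|. \tag{22}$$

*Step 3: induction.* Let $t=1+1/\theta$ and $Z_*=e^{5t}$. We have $Z_0=1$. Suppose that $Z_i\le Z_*$.

If $K_i<\theta N_i$, then for small $\varepsilon$, (16) and (18) give

$$Z_{i+1}\le2\|F_i\|^\theta\rho^{-K_i}Z_i\le2(Z_*\|F_0\|)^\theta Z_i\le Z_*.$$

Otherwise $(N_i+K_i)/K_i\le t$. Apply Lemma 2.2 with $W=W_i$ to the polynomial $q_i$, divided by the factor $1+o(1)$ from (21). We obtain $R\in\Pi_{K_i}$ with

$$|R|\min(|q_i|,W_i)\le m:=(1+o(1))\rho^{N_{i+1}}(2\Lambda Z_*)^\sigma\quad\text{on }[a,b].$$

By (22),

$$\|R(A)F_i\|^2\le m^2\bigl(\|\mathbf g_i\|^2+\|F_i\|^2/W_i^2\bigr)\le(2+o(1))m^2\|F_0\|^2.$$

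By (21), $\max_{[a,b]}|R|\le e^{C\log^2d_i}m/W_i$. Lemma 3.2(i) therefore gives

$$\|(R(J_i)-R(A))F_i\|\le Cd_i^4e^{C\log^2d_i-d_i}\,m\|F_0\|=o(1)\,m\|F_0\|.$$

GMRES ensures that $\|\mathbf r_i\|\le\|R(J_i)F_i\|$. By (17) and (19), $\|F_{i+1}-\mathbf r_i\|\le o(1)\rho^{K_i}\|F_i\|$. For small $\varepsilon$, these estimates and (9) give

$$Z_{i+1}\le(\sqrt2+o(1))(2\Lambda Z_*)^\sigma+o(1)Z_*\le\tfrac32(2\Lambda Z_*)^\sigma\le Z_*.\qquad\square$$

**Corollary 3.1.** *Let $\operatorname{spec}A\subset[a,b]$ and $\eta_i=\|F_i\|e^{\sqrt{d_i}}$. If $\mathbf x_0$ is close enough to $\mathbf x^*$, then Newton–GMRES satisfies both*

$$\|F_i\|\le\|F_0\|^{2^{i-1}}\qquad\text{and}\qquad\|F_i\|\le e^{11}\rho^{N_i}\|F_0\|.$$

*Proof.* The second bound is Theorem 3.3 with $\theta=5/6$. By (18),

$$d_{i+1}\ge2d_i-\sqrt{d_i}-\log2\ge2d_i(1-d_i^{-1/2}).$$

For large $d_0$, the product of all factors $1-d_i^{-1/2}$ is at least $1/2$. Hence $d_i\ge2^{i-1}d_0$. □

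A bounded loss factor is thus compatible with R-quadratic convergence, although by Theorem 3.1 it can be incompatible with Q-quadratic convergence. Finally, a power of $N_i$ is the correct form of the loss in both lower bounds.

**Proposition 3.1.** *Let $\operatorname{spec}A\subset[a,b]\cup\{\lambda_*\}$ with $\lambda_*>2b$. If $\mathbf x_0$ is close enough to $\mathbf x^*$, then Newton–GMRES with $\eta_i=\|F_i\|$ converges Q-quadratically, and $Z_i\le(N_i+2)^C$ for some constant $C$.*

*Proof.* As in (17), $\|F_{i+1}\|\le C\|F_i\|^2$, so $d_{i+1}\ge2d_i-C$.

Take $p=(1-\lambda/\lambda_*)^nP_k$ with $k=\lceil(d_i+\log6)/\beta\rceil$ and $n$ fixed. Split the Cauchy integral for $p(J_i)$ into $\partial U_{k^{-2}}$ and a circle around $\lambda_*$ of radius $C\|F_i\|\ge2\|J_i-A\|$. As in Lemma 3.2(i), the first part has norm at most $3\rho^k\le\|F_i\|/2$. The second has norm at most $C^k(C\|F_i\|)^n$, which is below $\|F_i\|/2$ for a suitable fixed $n$ and large $d_0$.

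Hence $\beta K_i\le d_i+C$, and (1) gives $\log Z_i\le Ci$. If $Z_i\ge1$, then also $(3/2)^id_0\le d_i\le d_0+\beta N_i$. Therefore $i\le C\log(N_i+2)$, which proves the bound. □

The examples in Theorems 3.1 and 3.2 are infinite-dimensional, since in $\mathbb R^n$ GMRES terminates after $n$ iterations. Any finite part of a run also occurs in finite dimension. To see this, compress $F$ orthogonally to a finite-dimensional subspace containing $\mathbf x^*$ and the vectors $J_j^kF_j$, $0\le k\le K_j$, of that part. For Theorem 3.2, take the subspace invariant under the spectral projector for $\lambda_*$. The iterates, the Lipschitz bound and the spectral inclusion are preserved. So the loss cannot be bounded independently of the dimension.

## 4 Applications

### 4.1 Forcing Terms

The rule in Corollary 3.1 requires no knowledge of $a$, $b$ or $L$. Under the assumptions of that corollary, (1) gives

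$$N_i\le\frac{d_i-d_0+11}{\beta}.$$

On the problem of Theorem 3.1, every run needs $N_i\ge(d_i-d_0)/\beta$, by (13). The rule is therefore optimal in the worst case, up to an additive constant, among methods of the form of Algorithm 1. Every Q-quadratic run on that problem needs at least $(\gamma/\beta)\log d_i-O(1)$ further iterations.

These are asymptotic statements. We have not optimized $\varepsilon$ or the constant $e^{11}$, and do not claim a saving at ordinary machine precision.

### 4.2 Linear Solver

A bound $C\rho^k$ for single solves does not tell whether $C$ is paid once or repeatedly. Such a bound holds in both Theorem 3.2 and Theorem 3.3, with opposite outcomes.

Theorem 2.1 also holds for restarted conjugate gradients, with the energy norm of the error in place of the residual norm. Indeed, the conjugate gradient polynomials for $F_0$ are the GMRES polynomials for $A^{-1/2}F_0$.

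## 5 Conclusions

We asked whether the approximately linear convergence of inexact Newton methods in the total number of linear iterations can be sharpened to $C\rho^N$. The setting was a Lipschitz Jacobian that is self-adjoint and positive definite at the solution.

Two examples show that a power of $N$ can be unavoidable. The first covers all Q-quadratically convergent Newton–Krylov iterations. The second covers all forcing terms bounded away from one, when there is a distant outlying eigenvalue of infinite multiplicity.

When $[a,b]$ contains the whole spectrum, Newton–GMRES attains the bound locally with an absolute constant, and can do so while converging R-quadratically.
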